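# How Much Switching Matters in Heterogeneous Distributed Subgradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heterogeneous distributed subgradient algorithm of Lin and Liu, each agent chooses in every round between subgradient-push and push-subgradient. For Lipschitz convex costs and stepsize $1/\sqrt T$, we construct a periodic sequence of directed graphs on $n$ agents on which a local switching rule has error $O(1/\sqrt T)$ with an absolute constant, whereas both pure orders have worst-case error $\Theta(n^2/\sqrt T)$ for large $T$. On a second sequence, the same gap separates the two pure orders. Conversely, on every uniformly strongly connected sequence and for large $T$, the agent-averaged worst-case constants $K,K'$ of any two switching policies satisfy $K'=O((K+\Delta)\log^2T)$, where $\Delta$ is the mean reciprocal of the push-sum weight that an agent keeps for itself. For sequences of bounded period the logarithm can be dropped, and the examples attain the resulting bound.

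## I. Introduction

Distributed subgradient methods go back to Nedić and Ozdaglar [1]. In these methods, $n$ agents minimize
$$f(z)=\frac1n\sum_{i=1}^n f_i(z),$$
where agent $i$ alone knows the convex function $f_i:\mathbb R^d\to\mathbb R$. In round $t$, messages travel along the arcs of a directed graph $\mathbb G(t)$ that has a self-arc at every vertex. Subgradient-push [2] solves this problem without requiring the graphs to be balanced.

Lin and Liu [3], [4] allow every agent, in every round, to take its subgradient step either before or after communicating. They prove one $O(1/\sqrt T)$ bound for all such choices and propose privacy as a use for this freedom. Their bound leaves open whether the choices affect accuracy, and whether switching can outperform both pure orders.

The closest earlier comparison is by Tu and Sayed [5]. For mean-square estimation on a fixed network, they show that the analogue of push-subgradient can be unstable when the analogue of subgradient-push is stable. Network-dependent lower bounds for a single update rule appear in [6] and [7]; the latter obtains $\Omega(n/\sqrt t)$ on two cliques joined by a matching. Worst cases of prescribed updates can be computed numerically [8], and periodic networks were recently shown to slow down stochastic push-pull [9]. None of these works compares rules for switching the order.

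This paper shows that switching can improve on both pure orders by a factor of order $n^2$. The comparison is between worst cases: the switching rule has a network-independent guarantee for all Lipschitz convex costs in all dimensions, on a sequence where each pure order fails on a scalar problem. We then bound what any switching policy can gain or lose on any uniformly strongly connected sequence. All results concern constant stepsizes.

Several ingredients are borrowed. Opposing costs on weakly coupled sets of agents are used in [6], [7], and rotating the agents' roles to slow down mixing is used in [10]. Our cycle-by-cycle estimate follows the analysis of incremental subgradient methods [11]. Lemma 2 combines the weighted variance identity for averaging dynamics [12] with a passivity argument, as used for distributed optimization in, e.g., [13].

## II. Switching Policies

Fix a horizon $T$ and let $\alpha=1/\sqrt T$ unless stated otherwise. The algorithm of [3] is
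$$x_i(t+1)=\sum_j w_{ij}(t)\big[x_j(t)-\alpha\sigma_j(t)g_j(t)\big]-\alpha\big(1-\sigma_i(t)\big)g_i(t),\tag{1}$$
together with $y_i(t+1)=\sum_jw_{ij}(t)y_j(t)$ and $y_i(0)=1$. Here $g_i(t)$ is a subgradient of $f_i$ at $z_i(t)=x_i(t)/y_i(t)$, and $\sigma_i(t)\in\{0,1\}$ is the switching signal. Subgradient-push is $\sigma\equiv1$, and push-subgradient is $\sigma\equiv0$. We keep the hypotheses of [3] throughout.

**Assumption 1.** Each matrix $W(t)=[w_{ij}(t)]$ is column stochastic. Its entry $w_{ij}(t)$ is at least a constant $\beta>0$ if $(j,i)$ is an arc of $\mathbb G(t)$, and is zero otherwise. For some $L$, the union of any $L$ consecutive graphs is strongly connected.

An *instance* consists of a dimension $d$, convex 1-Lipschitz costs for which $f$ has a nonempty bounded set of minimizers, and initial values within distance 1 of one minimizer $z^*$. A *run* is a solution of (1) for an instance. A *policy* $\pi$ assigns a nonempty set of runs to every instance and horizon, so it may use full knowledge of the costs. When a policy is specified by a rule for $\sigma$, all choices of subgradients are allowed.

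Write
$$f^*=f(z^*),\qquad \bar x(t)=\frac1n\sum_ix_i(t),\qquad \hat z_k(t)=\frac1t\sum_{\tau<t}z_k(\tau).$$
Let $K_T(\pi)$ be the least $K$ such that every run of $\pi$ satisfies
$$\frac1n\sum_k f(\hat z_k(t))-f^*\le\frac K{\alpha t},\qquad 1\le t\le T.$$
At $t=T$ the right side is $K/\sqrt T$. The corresponding constant in [3, Theorem 2] is $O\big(n/(\eta\mu(1-\mu))\big)$ for every policy, where $\eta=n^{-nL}$ and $\mu=(1-\eta)^{1/L}$.

We use one known estimate [3, Lemma 4] (see also [2, Lemma 1]), which applies to arbitrary inputs with $\|g_i(t)\|\le1$. There is a number $\Lambda\ge1$, depending only on the weights, such that $\|z_i(t)-\bar x(t)\|\le\Lambda\alpha$ when all initial values are zero. When instead all inputs are zero, each $z_i(t)$ is a convex combination of the initial values and converges exponentially to their mean. By linearity, every run satisfies
$$\|z_i(t)-\bar x(t)\|\le\Lambda\alpha+\nu(t),\tag{2}$$
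where $\nu(t)\le2$ is a summable sequence depending only on the weights.

The effect of switching will be measured by
$$\Delta_T=\frac1{nT}\sum_{t<T}\sum_i\frac1{w_{ii}(t)y_i(t)}.$$
Since $\sum_iy_i(t)=n$, we have $\Delta_T\ge1$.

## III. The Effect of Switching

Let $n=4m$. Divide the agents into groups $\mathcal V_0,\dots,\mathcal V_3$, indexed modulo 4, and number the members of each group from 1 to $m$. A pointer $h=h(t)$, with $h(0)=0$, defines two *teams*. Team $+$ has *leading* group $\mathcal V_h$ and *trailing* group $\mathcal V_{h-1}$. Team $-$ has leading group $\mathcal V_{h+2}$ and trailing group $\mathcal V_{h+1}$. There are two kinds of rounds.

- In a *move*, each agent sends to itself and to the whole trailing group of the other team. Then $h$ increases by one.
- In a *pause*, each agent sends to the whole leading group of its own team, and to the agent with its own number in the trailing group of its own team. The pointer is unchanged.

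Every agent always has $m+1$ out-neighbors, including itself. We use the standard equal weights $\beta=1/(m+1)$.

Sequence $\mathbb A$ pauses at the multiples of 9 and moves otherwise. Sequence $\mathbb B$ always moves. Their periods are 9 and 2. Two successive moves contain all arcs from $\mathcal V_j$ to $\mathcal V_{j+1}$ for every $j$, so Assumption 1 holds with $L=3$.

On $\mathbb A$, consider the following rule, which uses only an agent's own history:
$$\sigma_i(t)=0\iff t\ge9,\quad y_i(t)<1<y_i(t-8),\quad\text{and}\quad g_i(t)^\top\big(z_i(t-8)-z_i(t)\big)>0.\tag{3}$$
Call a signal *slow* if each agent changes its order at most once within any 90 consecutive rounds. Both pure orders are slow, as are all $2^n$ fixed assignments of orders to agents.

Below, $c$, $C$, $n_0$ and the constants in $O(\cdot)$ are positive and absolute. Their values may change between occurrences.

**Theorem 1.** *Consider sequence $\mathbb A$ with $n=4m\ge n_0$.*

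1) *Under rule (3), for every $T\ge1$, every instance and every agent $k$,*
$$\frac1T\sum_{t<T}f(z_k(t))-f^*\le\frac C{\sqrt T}.\tag{4}$$
*In particular, this rule has $K_T\le C$.*

2) *There is a scalar instance such that, for $T\ge Cn^2$, every run with a slow signal satisfies*
$$f(\hat z_k(T))-f^*\ge\frac{cn^2}{\sqrt T}\quad\text{for all }k.\tag{5}$$
*For such $T$ and any other constant stepsize, some scalar instance still forces error at least $cn/\sqrt T$ under every slow signal.*

**Theorem 2.** *Consider sequence $\mathbb B$ with $n=4m\ge n_0$.*

1) *Subgradient-push satisfies (4) for every $T\ge1$, every instance and every agent.*

2) *For each $T\ge n^4$, there is a scalar instance with identical costs on which push-subgradient satisfies (5).*

The next theorem limits all such separations.

**Theorem 3.** *Let the weights satisfy Assumption 1, and let $\pi,\pi'$ be any two policies.*

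1) *If $T\ge\max\{2,\Lambda^2\}$, then*
$$K_T(\pi')\le C\big(K_T(\pi)+\Delta_T\big)\log^2T.$$

2) *If $W(t)$ has period $P$, then for all $T$ above a threshold depending only on the weights,*
$$K_T(\pi')\le C\big(K_T(\pi)+P^2\Delta_T\big).$$

On both $\mathbb A$ and $\mathbb B$, we will see that $\Delta_T=\Theta(n^2)$ for $T\ge2$. Part 2 therefore gives $K_T=O(n^2)$ for every policy on these sequences when $T$ is large, so (5) has the exact order. In turn, Theorems 1 and 2 show that $\Delta_T$ in part 2 cannot be replaced by $o(\Delta_T)$.

### A. Analysis

The two teams exchange only a fraction of order $n^{-2}$ of their mass per round, so they behave almost as separate subgradient iterates. On $\mathbb A$, an agent spends five of every nine rounds in one team and four in the other. Under a fixed order, the teams therefore minimize differently weighted sums and drift apart. When an agent changes teams, its order determines which team receives its subgradient step. Rule (3) gives the step to the team that it moves toward the other.

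We begin with the weights. All trailing agents have a common value $y_i(t)=\ell(t)$, and all leading agents have $y_i(t)=2-\ell(t)$. Indeed, $\ell(0)=1$, a move replaces $\ell$ by $\beta(2-\ell)$, and a pause replaces it by $2\beta$. Thus $\beta\le\ell(t)\le2\beta$ for $t\ge1$, which gives $\Delta_T=\Theta(n^2)$. On $\mathbb A$, for $t\ge1$, the vector $y(t)$ is 9-periodic and $\ell(t)=2\beta+O(\beta^2)$.

Let $\chi_i(t)\in\{1,-1\}$ be the team of agent $i$. The agent *crosses* at time $t$ if $\chi_i(t+1)=-\chi_i(t)$. This happens exactly when it trails during a move, and these are the times detected by the condition on $y_i$ in (3). Define
$$s(t)=\frac1n\sum_i\chi_i(t)x_i(t),\qquad \xi_i(t)=\chi_i\big(t+1-\sigma_i(t)\big).$$
The weighted means of the teams are $\bar x\pm s$. Let $\rho_1(t)$ and $\rho_2(t)$ be the maxima of $\|z_i-\bar x-\chi_is\|$ at time $t$ over leading and trailing agents, respectively, and put $\rho=2\rho_1+\rho_2$. Finally, let $\gamma(t)=\beta\ell(t)$ at moves and $\gamma(t)=0$ at pauses.

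**Lemma 1.** *On either sequence, with $n\ge n_0$, any $\alpha>0$ and arbitrary inputs $\|g_i(t)\|\le1$,*
$$\begin{aligned}\bar x(t+1)&=\bar x(t)-\frac\alpha n\sum_ig_i(t),\\ s(t+1)&=(1-\gamma(t))s(t)-\frac\alpha n\sum_i\xi_i(t)g_i(t)+\delta(t),\end{aligned}\tag{6}$$
*where $\delta=0$ at pauses and $\|\delta\|\le\gamma\rho+\beta\alpha$ at moves. Moreover:*

1) *If all $x_i(0)=0$, then $\rho(t)\le C\alpha/\beta$ and $\|s(t)\|\le C\alpha/\beta^2$ for all $t$.*

2) *In a run with $\alpha=1/\sqrt T$ in which $\sigma_i(t)=0$ only at crossings, the quantity $\omega=\alpha+\rho+\gamma\|s\|$ satisfies $\sum_{t\le T+9}\omega(t)^2\le C$.*

**Proof of Lemma 1:** Column stochasticity gives the equation for $\bar x$. The sum $\sum_i\chi_i(t+1)w_{ij}(t)$ equals $(1-2\beta)\chi_j(t)$ if $j$ crosses, and $\chi_j(t)$ otherwise. Hence
$$s(t+1)=s-\frac\alpha n\sum_i\xi_ig_i-\frac{2\beta}n\sum_{j\text{ crosses}}\chi_j(x_j-\alpha\sigma_jg_j).$$
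At a move, $m$ agents of each team cross, and each has $x_j=\ell z_j$. This gives (6).

Put $\varepsilon=\alpha+\gamma(\|s\|+\rho)$. By (6), $\bar x$ and $s$ change by $O(\varepsilon)$ in one round. If agent $i$ leads at time $t+1$, then
$$x_i(t+1)=2m\beta\big(\bar x+\chi_i(t+1)s\big)+\gamma z_i+O(\alpha),\qquad y_i(t+1)=2m\beta+\gamma\ge1.$$
Thus $\rho_1(t+1)\le C\varepsilon$.

Suppose instead that $i$ trails at time $t+1$, so that it does not cross at $t$, and that $\sigma_i(t)=1$. After a move, $z_i(t+1)=z_i(t)+O(\alpha)$, and $i$ was leading at time $t$. After a pause,
$$z_i(t+1)=\tfrac\ell2z_i(t)+\big(1-\tfrac\ell2\big)z_{i'}(t)+O(\alpha)$$
for a leading teammate $i'$. If $\sigma_i(t)=0$, there is an additional term of norm at most $\alpha/\beta$.

Let $\kappa=1$ if $\sigma_i(t)=0$ only at crossings, and $\kappa=1/\beta$ otherwise. We have shown that $\rho_2(t+1)\le\rho_1+\rho_2/2+C\varepsilon+\kappa\alpha$. Since $\gamma\le\beta$ is small,
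$$\rho(t+1)\le\tfrac34\rho+C(\kappa\alpha+\gamma\|s\|),\qquad \|s(t+1)\|\le(1-\gamma)\|s\|+2\alpha+\gamma\rho.\tag{7}$$

Suppose the initial values are zero. Let $R$ and $S$ be the maxima of $\rho$ and $\|s\|$ up to any finite time. We have $\gamma(t)\le2\beta^2$ for $t\ge1$, and $\gamma\ge\beta^2$ in at least one of any two consecutive rounds. So (7) gives
$$R\le C(\kappa\alpha+\beta^2S),\qquad \beta^2S\le4\alpha+4\beta^2R.$$
It follows that $R\le C\kappa\alpha$ and $\beta^2S\le C\alpha$, which proves part 1.

With zero inputs, the terms containing $\alpha$ are absent from (7). Summing up to any finite time gives
$$\tfrac14\sum\rho\le\rho(0)+C\sum\gamma\|s\|,\qquad \sum\gamma\|s\|\le\|s(0)\|+\beta\sum\rho.$$
Hence $\sum(\rho+\gamma\|s\|)\le C$ for the initial values of an instance. A run is the sum of its zero-input response and its response from zero initial values. When $\kappa=1$, therefore, $\omega(t)$ is at most $C\alpha$ plus a nonnegative sequence with sum at most $C$. Part 2 follows. ∎

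**Proof of Theorem 1, part 1:** Divide time into blocks $\{9j,\dots,9j+8\}$. In each block, $\sum_t\chi_i(t)=\chi_i(0)$, and every agent crosses twice from each team.

Fix a block other than the first. Let $E$ be the sum of $\omega(t)$ over this block and the preceding one, and let $\bar x,s$ denote the values at the start of the block. Throughout both blocks, $\bar x(t)$, $s(t)$ and $z_i(t)$ are within $O(E)$ of $\bar x$, $s$ and $\bar x+\chi_i(t)s$, respectively.

Fix an agent $i$, abbreviate $\chi_t=\chi_i(t)$ and $\xi_t=\xi_i(t)$, and put
$$M_i=\frac{f_i(\bar x+s)+f_i(\bar x-s)}2-f_i(z^*),\qquad b=\frac{f_i(\bar x+s)-f_i(\bar x-s)}2,$$
$$\phi_t=g_i(t)^\top s,\qquad u_t=\chi_t(\phi_t-b).$$
The subgradient inequality at $z_i(t)$, tested at $\bar x-\chi_ts$ and at $z^*$, gives
$$u_t\ge-O(E),\qquad g_i(t)^\top(\bar x-z^*)\ge M_i-u_t-O(E).\tag{8}$$
We claim that, with sums taken over the block,
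$$\sum_t\xi_t\phi_t\ge\frac12\sum_tu_t-O(E).\tag{9}$$

At the five non-crossing times, $\xi_t\phi_t=u_t+\chi_tb$, and the signs $\chi_t$ sum to $\pm1$. These times contribute at least the sum of their $u_t$, minus $|b|$.

At a crossing, $\chi_i(t-8)=-\chi_t$. The inner product in (3) is therefore $-2\chi_t\phi_t+O(E)$, and the rule ensures $\xi_t\phi_t\ge|\phi_t|-O(E)$. Arrange the four crossings in two pairs $(t,t')$ with $\chi_t=1$ and $\chi_{t'}=-1$. For each pair,
$$|\phi_t|+|\phi_{t'}|\ge u_t+u_{t'},\qquad |\phi_t|+|\phi_{t'}|\ge|b|-O(E).$$
The second inequality holds because $\phi_{t'}-O(E)\le b\le\phi_t+O(E)$ by (8). Averaging the two inequalities shows that the four crossings contribute at least half the sum of their $u_t$, plus $|b|-O(E)$. Adding the contributions and using $u_t\ge-O(E)$ proves (9).

Now let $\Phi(t)=\|\bar x(t)-z^*\|^2+2\|s(t)\|^2$. At a move, $\gamma(t)\ge\beta^2$, so
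$$4s(t)^\top\big(\delta(t)-\gamma(t)s(t)\big)\le\frac{\|\delta(t)\|^2}{\gamma(t)}=O(\omega(t)^2).$$
Thus (6) gives, in every round,
$$\Phi(t+1)\le\Phi(t)-\frac{2\alpha}n\sum_ig_i(t)^\top\big(\bar x(t)-z^*+2\xi_i(t)s(t)\big)+O(\omega(t)^2).$$
Sum over the block and apply (8) and (9). The terms $u_t$ cancel, and $\alpha\le E$, so $\Phi$ decreases over the block by at least
$$9\alpha\big(f(\bar x+s)+f(\bar x-s)-2f^*\big)-O(E^2).$$
Both values $f(\bar x\pm s)$ are at least $f^*$. For every agent $k$, the decrease is therefore at least $\alpha\sum_t(f(z_k(t))-f^*)-O(E^2)$.

By Lemma 1, the values $E^2$ sum to $O(1)$ over the blocks that start before $T$. The same lemma gives $\Phi(9)=O(1)$ and $\|z_k(t)-z^*\|=O(1)$ during the first block. Hence
$$\alpha\sum_{t<T}\big(f(z_k(t))-f^*\big)\le C,$$
which is (4). Each summand is nonnegative, so convexity also gives $K_T\le C$. ∎

**Proof of Theorem 1, part 2:** Let $\psi(z)=\max\{z/3,-z\}$ and $\epsilon=10^{-3}$. Take
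$$f_i(z)=-\tfrac12\chi_i(0)z+\epsilon\psi(z),\qquad x_i(0)=0,$$
so that $f=\epsilon\psi$. The following argument works for every $\alpha>0$.

Consider a window $\{90j,\dots,90j+89\}$. We have
$$\xi_i(t)=\chi_i(t)+(1-\sigma_i(t))\big(\chi_i(t+1)-\chi_i(t)\big).$$
For a slow signal, the times in the window with $\sigma_i(t)=0$ form an interval, over which the last term telescopes. Thus $\chi_i(0)\sum_t\xi_i(t)\in[8,12]$.

The window has 80 moves, each with $\gamma=2\beta^2+O(\beta^3)$. Summing (6) and using part 1 of Lemma 1 gives
$$s(90j+90)=(1-160\beta^2)s(90j)+5\alpha(1+\vartheta_j),$$
where $|\vartheta_j|\le0.2+18\epsilon+O(\beta)\le0.22$. Put $s_0=\alpha/(32\beta^2)$. After $O(\beta^{-2})$ rounds, $s(t)$ remains in $[0.75s_0,1.25s_0]$. Also, $\rho(t)=O(\beta s_0)$ at all times.

From then on, whenever $\bar x(t)\le0.7s_0$, every member of team $-$ has $z_i(t)<0$. The linear terms cancel in the equation for $\bar x$, so $\bar x$ then increases by at least $\alpha\epsilon/3$. It never changes by more than $\alpha\epsilon$ in one round. After a further $O(\beta^{-2})$ rounds, therefore, $\bar x(t)\ge0.7s_0-\alpha$ permanently. Over any nine later consecutive rounds,
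$$\sum_tz_k(t)\ge\big(9\cdot0.7+4\cdot0.75-5\cdot1.25-O(\beta)\big)s_0\ge3s_0.$$
At all times $z_k(t)\ge-Cs_0$. Hence $\hat z_k(T)\ge s_0/4$ for $T\ge Cn^2$, and the error is at least $cn^2\alpha$. This proves (5).

For the last assertion, also consider $f_i(z)=\epsilon'|z|$ with $x_i(0)=1$. Lemma 1 and linearity give $|z_i(t)-1|\le C\epsilon'\alpha T$ for $t\le T$. With $\epsilon'=\min\{1,1/(2C\alpha T)\}$, the error is at least $\epsilon'/2$. The first instance gives error at least $cn/\sqrt T$ if $\alpha\ge1/(n\sqrt T)$, and the second does so otherwise. ∎

**Proof of Theorem 2:** For part 1, repeat the proof of Theorem 1, part 1, with blocks of length four. Now $\xi_t=\chi_t$ and $\sum_t\chi_t=0$, so $\sum_t\xi_t\phi_t=\sum_tu_t$. Together with (8), this gives (9), and the rest is unchanged.

For part 2, let every $f_i$ equal $\psi$. Put
$$a=\alpha/3,\qquad X_+=(1+2\beta^{-2})a,\qquad X_-=a.$$
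In team $\pm$, initialize the leading agents at $X_\pm$ and the trailing agents at $\beta X_\pm-a$. These values lie in $[-1,1]$ when $T\ge n^4$. The signs of $z_i$ and $x_i$ agree. Thus $\alpha g_i=-3a$ for the trailing agents of team $-$, and $\alpha g_i=a$ for all other agents.

After one round of push-subgradient, the new trailing agents hold $\beta X_\pm-a$. The new leading agents of teams $+$ and $-$ hold, respectively,
$$(1-\beta)\big((1+\beta)X_+-a\big)+\beta(\beta X_--a)+3a=X_+,$$
$$(1-\beta)\big((1+\beta)X_--a\big)+\beta(\beta X_+-a)-a=X_-.$$
So the configuration of the $x_i$ reproduces itself forever. Every agent leads team $+$ once in four rounds, with $z_k\ge a/\beta^2$, and always has $z_k\ge-a/\beta$. Therefore $\hat z_k(T)\ge a/(5\beta^2)-a/\beta$, which gives (5). ∎

We turn to general weights. Given a positive solution of $y(t+1)=W(t)y(t)$, call $v$ a *trajectory with inputs $(p,q)$* if
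$$y_i(t+1)v_i(t+1)=\sum_jw_{ij}(t)\big(y_j(t)v_j(t)-\alpha p_j(t)\big)-\alpha q_i(t).$$
Runs are trajectories with $p_i=\sigma_ig_i$ and $q_i=(1-\sigma_i)g_i$. Constants and linear combinations of trajectories are also trajectories.

**Lemma 2.** *Suppose $\|p_i(t)\|+\|q_i(t)\|\le2$ for all $i$, and let $H(t)=\sum_iy_i(t)\|v_i(t)\|^2$. For every $\lambda\ge0$,*
$$\begin{aligned}H(t+1)-H(t)&+2\alpha\sum_i\Big((p_i(t)+q_i(t))^\top v_i(t)+\lambda\|v_i(t+1)-v_i(t)\|\Big)\\&\le\sum_i\frac{2(2+\lambda)^2\alpha^2}{w_{ii}(t)y_i(t)}.\end{aligned}$$

**Proof of Lemma 2:** Omit the argument $t$, and put
$$k_i=w_{ii}y_i,\quad a_i=v_i-\frac{\alpha p_i}{y_i},\quad b_i=\frac{\sum_jw_{ij}y_ja_j}{y_i(t+1)},\quad r_i=\|a_i-b_i\|.$$
Then $v_i(t+1)=b_i-\alpha q_i/y_i(t+1)$. Both $y_i$ and $y_i(t+1)$ are at least $k_i$, so $\|v_i(t+1)-v_i\|\le r_i+2\alpha/k_i$. The variance identity gives
$$\sum_iy_i(t+1)\|b_i\|^2=\sum_jy_j\|a_j\|^2-\sum_{i,j}w_{ij}y_j\|a_j-b_i\|^2\le\sum_i\big(y_i\|a_i\|^2-k_ir_i^2\big).$$
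Expanding $\|a_i\|^2$ and $\|v_i(t+1)\|^2$, we obtain
$$H(t+1)-H(t)+2\alpha\sum_i(p_i+q_i)^\top v_i\le\sum_i\Big(\frac{4\alpha^2}{k_i}+4\alpha r_i-k_ir_i^2\Big).$$
Add the terms containing $\lambda$ and use $2\alpha(2+\lambda)r_i-k_ir_i^2\le(2+\lambda)^2\alpha^2/k_i$. ∎

Write $\Delta=\Delta_T$ and $[u]_t=\frac\alpha n\sum_{\tau<t}\sum_iu_i(\tau)$. Apply Lemma 2 with $\lambda=0$ to the difference of two solutions of (1) whose inputs have norm at most 1. Their costs and signals may differ. For $t\le T$, this gives
$$\frac{H(t)}{2n}+\big[(g-g')^\top(z-z')\big]_t\le\frac{H(0)}{2n}+4\Delta.\tag{10}$$

**Proof of Theorem 3:** For a run, put $\hat z(t)=\frac1n\sum_i\hat z_i(t)$ and
$$D(t)=\frac{\alpha t}n\sum_i\|\hat z_i(t)-\hat z(t)\|.$$
Let $D^*$ be the supremum of $D(t)$ over all instances, all runs and all $t\le T$. It is finite by (2) and does not depend on a policy. We bound $K_T(\pi')$ in terms of $D^*$, and then bound $D^*$ in terms of $K=K_T(\pi)$.

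Apply (10) with $z'\equiv z^*$ and $g'=0$. Convexity and the Lipschitz condition yield
$$\frac{H(t)}{2n}+\alpha t\Big(\frac1n\sum_kf(\hat z_k(t))-f^*\Big)\le5\Delta+2D(t).\tag{11}$$
Hence $K_T(\pi')\le5\Delta+2D^*$, and we may assume $D^*\ge\Delta$. Since $\|\bar x(t)-z^*\|^2\le H(t)/n$, inequalities (2) and (11) show that, for $T\ge\Lambda^2$, every run satisfies
$$\|z_i(t)-z^*\|\le B:=\sqrt{46D^*},\qquad t\le T.$$

Fix a run and a time $t$ with $D(t)\ge D^*/2$, and translate so that $z^*=0$. Take the unit vectors in the directions $\hat z_i(t)-\hat z(t)$, using zero where this difference vanishes. Subtract their mean and divide by two. The resulting vectors $e_i$ satisfy
$$\|e_i\|\le1,\qquad\sum_ie_i=0,\qquad[e^\top z]_t=D(t)/2.$$

*Part 1.* We build a chain of instances in which linear terms preserve the disagreement while a growing penalty makes it costly. Add a scalar coordinate $\zeta$, and let $\theta=1/80$ and $N=\lceil\frac12\log_2T\rceil$. For $l=1,\dots,N$, put $\epsilon_l=2^{l-N-1}$ and
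$$F_i(z,\zeta)=\tfrac14f_i(2z)+\tfrac18\max\{\theta\|z\|-\zeta,0\},$$
$$f_i^l(z,\zeta)=F_i(z,\zeta)-\tfrac18\big(1+\tfrac lN\big)e_i^\top z+\tfrac18\epsilon_l\zeta.$$
These costs are convex and 1-Lipschitz. Since $\epsilon_l\le1/2$,
$$\max\{\theta\|z\|-\zeta,0\}+\epsilon_l\zeta\ge\epsilon_l\max\{\theta\|z\|,|\zeta|\}.\tag{12}$$
Thus the origin is the unique minimizer of their average, and the initial values $(x_i(0)/2,0)$ complete an instance.

Let $(z^l,\zeta^l)$ be a run of $\pi$ on this instance. Also put $z^0=z/2$ and $\zeta^0\equiv\theta B$. The maximum in $F_i$ vanishes along this last trajectory, so it solves (1) for the costs $F_i$. Define $V_l=[e^\top z^l]_t$ and $U_l=[\zeta^l]_t$. Then $V_0\ge D^*/8$. By (12) and the definition of $K$,
$$\epsilon_l|U_l|\le8K\quad(l\ge1),\qquad V_N\le16K/\theta.$$

Apply (10) to trajectories $l+1$ and $l$, where $1\le l<N$. Their initial values agree, and the subgradients of $F_i$ contribute a nonnegative amount by monotonicity. Therefore
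$$\frac{V_l-V_{l+1}}{8N}+\frac{\epsilon_l}8(U_{l+1}-U_l)\le4\Delta,$$
which gives $V_l-V_{l+1}\le N(32\Delta+12K)$.

For trajectories 1 and 0, the initial distance is $\theta B$. Also $\epsilon_1U_0\le\theta B$, because $\epsilon_1\le\alpha$. The same argument gives
$$\tfrac18\big(1+\tfrac1N\big)(V_0-V_1)\le\tfrac12\theta^2B^2+4\Delta+\tfrac18\theta B+K\le\theta^2B^2+5\Delta+K.$$
Since $8\theta^2B^2\le D^*/16$, adding these estimates yields
$$\frac{D^*}8\le\frac{D^*}{16}+CN^2(K+\Delta).$$
This proves part 1.

*Part 2.* Constants in $O_W(\cdot)$ may depend on the weights. By (2), $D(t)\le2\Lambda t/T+O_W(\alpha)$. Since $D(t)\ge D^*/2\ge1/2$, for large $T$ we have $B=O_W(1)$ and $1/t=O_W(\alpha^2)$.

The product of the matrices over one period is primitive. By the Perron–Frobenius theorem, $y$ converges exponentially to a positive periodic solution $y^\circ$. For large $T$, the mean of $1/(w_{ii}y_i^\circ)$ over the agents and one period is at most $2\Delta$.

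Given any run with $z^*=0$, average $x_i,p_i,q_i$ separately over each residue class modulo $P$, using the first $\lfloor t/P\rfloor$ periods. The averages satisfy the recursion cyclically, except for a defect $O_W(\alpha^2)$ in the last step. Absorb this defect by changing $q$ by $O_W(\alpha)$. Dividing by $y^\circ$ gives a periodic trajectory, which we call the *phase average* of the run. Its mean over one period at agent $i$ is $\hat z_i(t)+O_W(\alpha^2)$.

Let $\operatorname{av}$ denote the average over agents and one period, and put $r=P^2\alpha\Delta$. For large $T$, all errors $O_W(\alpha^2)$ are at most $r$. Let $v$ be a periodic trajectory with $\|p_i\|+\|q_i\|\le2$, and let $\bar v_i$ be its period means. Summing Lemma 2 over a period with $\lambda=4P$ gives
$$4P\operatorname{av}\|v(\tau+1)-v(\tau)\|\le2\operatorname{av}\|v\|+Cr.$$
We also have $\operatorname{av}\|v\|\le\operatorname{av}\|\bar v\|+P\operatorname{av}\|v(\tau+1)-v(\tau)\|$. Hence
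$$\operatorname{av}\|v\|\le2\operatorname{av}\|\bar v\|+Cr.\tag{13}$$

Obtain $v$ from the phase average of the fixed run by subtracting $\hat z(t)$ and dividing by 64. Its inputs satisfy $\|p_i\|+\|q_i\|\le1/32$. With $J=D(t)/(\alpha t)$,
$$\operatorname{av}(e^\top v)\ge J/128-Cr,\qquad\operatorname{av}\|v\|\le J/32+Cr.$$

Next, run $\pi$ on the costs $-\frac12e_i^\top z+\frac1{64}\|z\|$ from zero initial values, and let $u$ be the phase average. By (13) and the definition of $K$,
$$\operatorname{av}\|u\|\le\frac{128K}{\alpha t}+Cr.$$
The total input $p_i+q_i$ of $u-v$ is within $1/16$ of $-e_i/2$. Lemma 2 with $\lambda=0$, summed over a period, now gives
$$\tfrac12\operatorname{av}(e^\top v)-\tfrac1{16}\operatorname{av}\|v\|\le\operatorname{av}\|u\|+Cr.$$
Thus $J/512\le128K/(\alpha t)+Cr$. Multiplying by $\alpha t\le1/\alpha$ gives $D^*\le C(K+P^2\Delta)$, as required. ∎

### B. A Special Case

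Suppose that every $W(t)$ is doubly stochastic, with diagonal entries at least $\beta_0$. Then $y_i(t)=1$, so $\Delta_T\le1/\beta_0$.

For $T\ge\Lambda^2$, every policy has $K_T\ge1/8$. To see this, take $f_i(z)=\alpha|z|/4$ and $x_i(0)=1$. Then
$$|z_i(t)-1|\le\frac\alpha4(\alpha T+\Lambda\alpha)\le\frac12\qquad\text{for }t\le T,$$
so the error at time $T$ is at least $\alpha/8$.

Theorem 3 therefore becomes a bound on ratios:
$$\frac{K_T(\pi')}{K_T(\pi)}\le\frac{C\log^2T}{\beta_0}\qquad\text{for }T\ge\max\{2,\Lambda^2\}.$$
For period $P$ and large $T$, the bound is $CP^2/\beta_0$. Among sequences with bounded period and $\beta_0\ge1/n$, a lasting gap of order $n^2$ thus requires weights that are not doubly stochastic. For a fixed doubly stochastic matrix with diagonal entries at least $1/2$, all policies have the same worst-case constant for large $T$, up to an absolute factor.

## IV. Conclusion

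The switching signal of the heterogeneous algorithm can change its worst-case error by a factor of order $n^2$. On sequence $\mathbb A$, a local rule removes the network dependence of the error, and no slowly switching signal can do so. For large horizons, Theorem 3 bounds the effect of switching on every admissible sequence in terms of $\Delta_T$, and the examples attain its periodic version.

Three questions remain. We do not know whether the logarithmic factor is needed for aperiodic sequences, or whether a deterministic signal fixed in advance can match rule (3). Also, since $\Delta_T$ can be much larger than $n^2$, our results do not show that $n^2$ is the largest possible ratio over all sequences with standard weights.
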